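# Short Proofs for Exact and Approximate Star Packing in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *$T$-star packing* in an undirected graph is a family of node-disjoint stars, each with between $1$ and $T$ edges. We assume $T \ge 2$. Babenko and Gusakov proved that finding a packing that covers the most nodes reduces to a maximum flow problem, and so takes $O(m\sqrt n)$ time in a graph with $n$ nodes and $m$ edges. We give a shorter proof of their reduction, including its linear time bound. A single greedy scan replaces their case analysis of trees, cycles and parities.

For non-negative edge weights, the same authors obtained a strongly polynomial $\frac94\frac{T}{T+1}$-factor approximation. We prove this by a shorter argument as well, with the better factor $\frac{2T}{T+1}$. Our algorithm calls weighted non-bipartite matching where theirs calls max-cost flow.

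**Keywords and phrases** star packings, network flows, matchings, approximation algorithms.

## 1 Introduction

### 1.1 Preliminaries

Let $G$ be a simple undirected graph with node set $VG$ and edge set $EG$. Put $n := |VG|$ and $m := |EG|$, and discard isolated nodes, so that $n \le 2m$. Throughout, $T \ge 2$ is an integer.

▶ **Definition 1.** A *$T$-star packing* in $G$ is a family of node-disjoint subgraphs, each isomorphic to $K_{1,t}$ for some $1 \le t \le T$. Its *size* is the number of nodes it covers.

We identify a packing with its edge set and use the following test, in which degrees are counted within $P$.

(1) A set $P \subseteq EG$ is a $T$-star packing if all degrees are at most $T$ and every edge of $P$ has an end of degree $1$.

Indeed, all neighbors of a node of degree at least $2$ then have degree $1$, so every nontrivial component is a star.

The maximum size problem goes back to Las Vergnas [8], Amahashi and Kano [1], and Hell and Kirkpatrick [5], who gave an augmenting algorithm and a min-max formula. Babenko and Gusakov [2] reduced it to network flows. To turn a flow into a packing, they split it into trees and unicyclic components, prune the trees, and repair each cycle according to the parities of its uncovered segments. A similar pruning argument appears in recent work of Oka [11]. For bipartite graphs, Roberts [12, Sec. 5] characterizes the existence of a spanning packing by a minimal counterexample argument.

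Maximizing the total edge weight is NP-hard, and [2] approximates it within a factor of $\frac94\frac{T}{T+1}$. The analysis averages over $3l$ packings for each odd cycle of length $l$. The case $T=2$, with factor $\frac32$, is a subroutine in the 3-path packing algorithm of Zhao and Xiao [15]. A factor of $2$ is known for stars of unbounded size [10] and for the directed capacitated problem [7].

### 1.2 Our Contribution

Section 2 gives a new proof of the central theorem of [2], the reduction to flows (Theorem 3 both there and here). We order the nodes by a counting argument, cover them greedily, and discard redundant edges. The components and cycles of the flow are never examined.

Section 3 treats the approximation theorem [2, Theorem 7]. We tighten the relaxation so that any cycle, even or odd, can be removed by one exchange without loss. What remains is a forest, which is easy to round. The resulting factor is $\frac{2T}{T+1}$, which equals $\frac43$ for $T=2$. We are not aware of an earlier proof of this bound.

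No result of [2] is used. The only external tools are Dinic's flow algorithm and Edmonds' weighted matching algorithm. We do not revisit the hardness results or the node-weighted algorithms of [2].

Several ingredients are borrowed. Feasible arc sets, the flow network, and the idea of counting the heaviest edge of a star twice come from [2]. Splitting a forest into two star forests by parity is used in [10, 2, 6]. Our node order is a variant of the smallest-last order of Matula and Beck [9]. Modeling degree bounds by copies of nodes goes back to Tutte [14], and thinning an edge cover to stars is folklore.

## 2 Reduction to Network Flows

### 2.1 Auxiliary Digraphs

Let $\overrightarrow G$ be the digraph with arcs $(u,v)$ and $(v,u)$ for every edge $\{u,v\}$ of $G$. We call $u$ the *tail* and $v$ the *head* of $(u,v)$.

▶ **Definition 2** ([2]). A set $F$ of arcs of $\overrightarrow G$ is *$T$-feasible* if every node is the head of at most one arc of $F$ and the tail of at most $T$ arcs of $F$.

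▶ **Theorem 3.** *Let $T \ge 2$. The largest size of a $T$-star packing in $G$ equals the largest cardinality of a $T$-feasible arc set. Furthermore, any $T$-feasible set $F$ can be converted in linear time into a $T$-star packing that covers the heads of all arcs of $F$, and so has size at least $|F|$.*

The proof is in Section 2.2. We first derive the algorithmic consequence, by the standard blocking flow analysis.

▶ **Corollary 4.** *For $T \ge 2$, a $T$-star packing of maximum size can be found in $O(m\sqrt n)$ time.*

**Proof.** Take a source $s$, a sink $t$, and two copies $v^1, v^2$ of each node $v$. Add arcs $(s,v^1)$ of capacity $T$ and arcs $(v^2,t)$ of capacity $1$. For each arc $(u,v)$ of $\overrightarrow G$, add an arc $(u^1,v^2)$ of capacity $1$. Integer flows of value $k$ correspond exactly to $T$-feasible sets of cardinality $k$. By Theorem 3, it suffices to find a maximum integer flow.

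Apply Dinic's algorithm [3], each phase of which increases the residual $s$–$t$ distance. A phase takes $O(m)$ time, because an augmenting path saturates all its arcs except possibly the first. In any residual network, exactly one arc leaves $v^2$, and it has capacity $1$. So if the flow is $d$ units short of the maximum, there are $d$ augmenting paths no two of which share a node $v^2$. After $\lceil\sqrt n\rceil$ phases, each such path contains $\Omega(\sqrt n)$ of these $n$ nodes. Hence $d = O(\sqrt n)$, and only $O(\sqrt n)$ phases remain. ◀

### 2.2 Proof of Theorem 3

Given a packing, let each covered node choose one arc entering it from a neighbor in its star. This yields a $T$-feasible set with one arc per covered node.

Conversely, let $F$ be $T$-feasible and let $D$ be its set of heads, so that $|D| = |F|$. For $(u,v) \in F$, call $u$ the *parent* of $v$ and $v$ a *child* of $u$.

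**Ordering.** Every nonempty $U \subseteq D$ contains a node with at most one child in $U$. Indeed, each node has only one parent, so the nodes of $U$ together have at most $|U|$ children in $U$. Starting from $U = D$ and repeatedly removing such a node, we list $D$ so that *each node of $D$ has at most one child later in the list*.

**Covering.** Start with $P := \emptyset$ and scan the list. If the current node is not yet covered by $P$, add to $P$ the edge joining it to its parent. In the end $P$ covers $D$.

All degrees in $P$ are at most $T$. A node that did not add the edge to its parent receives edges only from its children, of which there are at most $T$. A node that did add this edge had degree $0$ just before, and at most one of its children comes later. Its degree is therefore at most $2 \le T$.

**Thinning.** Go through the edges of $P$ once, deleting an edge if both its ends currently have degree at least $2$. No node becomes uncovered, and every surviving edge has an end of degree $1$. By (1), $P$ is now a $T$-star packing that covers $D$.

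To compute the list, keep for each node of $U$ the number of its children in $U$, and keep a queue of the nodes whose count is at most $1$. Each removal decreases at most one count. Thus all three steps take linear time. ◀

## 3 Edge-Weighted Packings

### 3.1 Relaxation

Let $w\colon EG \to \mathbb Q_+$ be edge weights, and give each arc of $\overrightarrow G$ the weight of its edge. (Edges of negative weight could be deleted without changing the optimum.) Write $\mathrm{OPT}$ for the largest total edge weight of a $T$-star packing. We may assume $T \le n$, since lowering a larger $T$ to $n$ leaves the packings unchanged and only strengthens the guarantee below.

▶ **Definition 5.** A *relaxed packing* is a pair $(M,B)$, where $M$ is a matching in $G$ and $B$ is a set of arcs of $\overrightarrow G$, such that:

(i) at most one arc of $B$ enters each node, and none enters a node covered by $M$;

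(ii) at most $T-1$ arcs of $B$ leave each node.

Its *value* is $2w(M) + w(B)$.

▶ **Lemma 6.** *A relaxed packing of value at least $\frac{T+1}{T}\,\mathrm{OPT}$ can be found in strongly polynomial time.*

**Proof.** Such a pair exists. In each star $S$ of an optimal packing, put a heaviest edge into $M$ and put the other edges, directed away from the center, into $B$. The heaviest edge is counted twice, so $S$ contributes at least $w(S) + w(S)/T$ to the value.

To maximize the value, start from $G$ with all weights doubled. For each node $u$, add $T-1$ new nodes, called *copies* of $u$. Join each copy to every neighbor $v$ of $u$ in $G$ by an edge of weight $w(u,v)$, which represents the arc $(u,v)$. Every matching in this graph represents a relaxed packing whose value is the weight of the matching, and every relaxed packing is so represented. The graph has $nT \le n^2$ nodes, and a maximum weight matching in any graph can be found in strongly polynomial time ([4]; see [13, Ch. 26]). ◀

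### 3.2 Approximation

▶ **Lemma 7.** *Any relaxed packing can be converted in strongly polynomial time into a $T$-star packing whose weight is at least half its value.*

**Proof.** Suppose $B$ contains a directed cycle, possibly of length $2$. Let $(v,x)$ be a heaviest arc of the cycle and let $(u,v)$ be the arc before it. Delete both arcs from $B$ and add the edge $\{v,x\}$ to $M$. By (i), the nodes $v$ and $x$ were not covered by $M$, and now no arc of $B$ enters them. So we still have a relaxed packing, and its value has changed by $w(v,x) - w(u,v) \ge 0$. Each exchange enlarges $M$, so after at most $n/2$ exchanges no directed cycle remains.

Now $(VG,B)$ is a forest of out-trees, and by (i) every node covered by $M$ is a root. Color the roots red and blue so that the two ends of each edge of $M$ differ. Then color downwards so that the two ends of each arc of $B$ differ.

Let $P_{\mathrm{red}}$ consist of $M$ and the edges underlying those arcs of $B$ that have a red tail. Every edge of $P_{\mathrm{red}}$ has a blue end. Blue nodes have degree at most $1$ in $P_{\mathrm{red}}$ by (i), and red nodes have degree at most $1 + (T-1)$ by (ii). Hence $P_{\mathrm{red}}$ is a $T$-star packing by (1). So is $P_{\mathrm{blue}}$, defined symmetrically.

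The elements of $M$ and $B$ lie on distinct edges of $G$, by (i) and the absence of cycles of length $2$. Therefore

$$w(P_{\mathrm{red}}) + w(P_{\mathrm{blue}}) = 2w(M) + w(B),$$

and we return the heavier of the two packings. ◀

Lemmas 6 and 7 give the following.

▶ **Theorem 8.** *For $T \ge 2$ and non-negative edge weights, a $T$-star packing of weight at least $\frac{T+1}{2T}\,\mathrm{OPT}$ can be found in strongly polynomial time.*

Since $\frac{2T}{T+1} < \frac94\frac{T}{T+1}$, this implies [2, Theorem 7].
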